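# From certified to achieved sensitivity: A square law for AI-based biomarker studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** AI is increasingly used to estimate how much predictive information a set of variables holds, for example the best attainable sensitivity at 98% specificity. A study can establish that such information exists without producing a classifier that uses it. We determine how large this gap can be, for independent patients, a binary outcome, and prevalence bounded away from 0 and 1. Suppose a method turns $n$ patients into a lower confidence bound on sensitivity that is valid for every relationship between variables and outcome. At any fixed confidence level of 75% or more, $O(n^2)$ patients and polynomially many calls to the method yield a classifier that attains the median of the bound, up to $O(n^{-1/2})$. The order $n^2$ is optimal. Merely verifying the bound from black-box access can require order $n^2/\log n$ patients. The proof builds, for any estimator, a benchmark with real variables and known disease probabilities on which that estimator behaves almost as it does on real data. For mutual information, valid bounds that converge at rate $n^{-\kappa}$, with $\kappa<1/2$, yield risk models that converge at rate $N^{-\kappa/(2-\kappa)}$ from $N$ patients. This exponent is also optimal.

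confidence bounds | sample size | ROC curve | benchmarks | biomarkers

## Significance

A pilot study may show convincingly that a biomarker is informative. How many patients does it then take to build a test that performs as promised? We prove that when the pilot's confidence bound assumes nothing about how risk depends on the biomarker, a constant times the square of the pilot's size suffices, and is sometimes needed. The result holds for every algorithm and any number of variables. The same construction supplies benchmarks with known ground truth for checking whether an AI estimator overstates performance.

---

The receiver operating characteristic (ROC) curve is usually attached to a trained classifier. Curtis et al. (1) instead treat the optimal curve as a property of the population. Their method, MIGHT, estimates the population sensitivity at 98% specificity (S@98) and the mutual information between variables and outcome. Under their assumptions both estimates are consistent, and they use S@98 to compare 44 sets of cell-free DNA variables.

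This view raises two questions. The first is whether sensitivity that has been established for the population can be delivered to patients. The second, which Curtis et al. point out, is how to benchmark such estimators when real data never reveal anyone's true probability of disease. Permutation tests, including fast versions (2), answer neither question, because they address only whether any signal exists.

Without structural assumptions, confidence statements about predictive information are essentially limited to lower bounds, unless the variables are effectively discrete (3–5). Lower bounds can run well ahead of prediction. With $d$ isotropic variables, linearly explained variance can be estimated from order $\sqrt d$ samples, although prediction needs order $d$ (6). Similar quadratic relations between testing and estimation are known for several nonparametric classes (7), and up to logarithms for convex orthosymmetric Gaussian models (8). These results depend on the geometry of the model.

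Work in learning theory dispenses with geometry. It converts a test on many samples into a weak predictor and then boosts the predictor (9–12). The usual conversion loses a factor of $n$ in advantage, which leads to order $n^2$ updates of $n$ patients each. The reduction of Kothari and Livni (10), for example, is cubic. Here we obtain the quadratic relation for arbitrary estimators and populations, and show that it is optimal.

## Results

**An Example Separating Certification from Prediction.** Suppose a marker has $k$ possible values, all equally common, and each value occurs only in cases or only in controls. If cases and controls overlapped substantially, some case and some control would share a value among a large multiple of $\sqrt k$ patients. Seeing no such pair therefore certifies high sensitivity. Yet most values remain unseen until order $k$ patients have been enrolled, and no classifier does well before then. We show that no example has a larger gap.

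**How Twinning Works.**

***Setting.*** Patients $Z=(X,Y)$ are independent draws from a population $P$, with $Y\in\{0,1\}$ and prevalence $\pi=P(Y=1)\in(0,1)$. A *rule* $\phi(x)\in[0,1]$ is the probability of a positive call. Write $S_r(P)$ for the largest sensitivity of a rule with specificity at least $r\in(0,1)$, and $I(P)$ for the mutual information between $X$ and $Y$.

A *statistic* is any real-valued, possibly randomized, function of $n$ patients. We access it only through *calls*, which evaluate it on datasets of our choice.

A *risk model* is a function $p(x)\in(0,1)$. Its *twin* $P_p$ is the population in which $X$ has its real distribution and $Y$ is Bernoulli with mean $p(X)$. Disease probabilities in the twin are therefore known. A *monotone rule* is a nondecreasing function of $p(x)$. Define the excess log loss and the cutoff calibration error (13) by

$$D(p)=E[-Y\log p(X)-(1-Y)\log(1-p(X))]-H(Y\mid X)\ \ge 0,$$

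$$\operatorname{cal}(p)=\sup_{\text{intervals }A}\big|E[(Y-p(X))\,\mathbf 1\{p(X)\in A\}]\big|.$$

***Building a twin.*** Twinning improves a risk model in rounds. In each round a fair coin selects one of two updates, each using order $n$ new patients.

1. *Learn from the statistic.* Find a cutoff at which the statistic separates real data from twin data. Predict each label in a batch from the statistic's average response when earlier labels are real and later labels are simulated. Average these $n$ predictors.
2. *Recalibrate.* Find the range of predicted risks with the largest total residual, and correct the predictions in that range.

A validation sample then selects one of the models produced. The key point is that the log likelihood gains of the $n$ predictors telescope. Each round gains order $1/n$ until the twin is satisfactory, so order $n$ rounds suffice.

***Theoretical guarantees for twinning.*** All proofs are in the *SI Appendix*. The first result assumes nothing about the statistics.

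**Theorem 1.** *Let $T_1,\dots,T_K$ be statistics of $n\ge2$ patients, and let $\varepsilon,\beta\in(0,1/2)$. Suppose a model $p_0$ and a number $D_0$ with $D(p_0)\le D_0\le1$ are given ($p_0\equiv1/2$ and $D_0=1$ always qualify). For a universal constant $C$, twinning uses at most*

$$C\varepsilon^{-4}\,(n^2D_0+n\log n)\,\log(2K)\log(2/\beta)$$

*patients. With probability at least $1-\beta$, it returns a model $p$ with $\operatorname{cal}(p)\le\varepsilon/\sqrt n$ and*

$$\operatorname{gap}(p):=\max_i\sup_t\big|P^n(T_i\ge t)-P_p^n(T_i\ge t)\big|\le\varepsilon .$$

*On that event, if $\pi\in[\pi_*,1-\pi_*]$, then for every $r$ some monotone rule has, in the real population, specificity at least $r$ and sensitivity at least*

$$S_r(P_p)-\frac{4\varepsilon}{\pi_*(1-r)\sqrt n}.$$

*The number of calls needed to build or evaluate $p$ is polynomial in $n$, $K$, $1/\varepsilon$ and $\log(1/\beta)$.*

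Each statistic thus has nearly the same distribution on the twin as on real data. At the same time, the twin's optimal ROC curve is nearly achieved on real patients.

**From a Confidence Bound to a Working Test.** Call $T$ an *$\alpha$-certificate* for a quantity $\theta$ if

$$P_p^n\big(T>\theta(P_p)\big)\le\alpha\quad\text{for every risk model }p.$$

Every distribution-free lower confidence bound of level $1-\alpha$ qualifies. So does a bound that relies on knowing the distribution of $X$ but assumes nothing about risk.

**Theorem 2.** *Fix $r$ and $\pi_*>0$. Let $e^{-n}\le\alpha\le1/4$ and $L=\log(1/\alpha)$. There is a procedure that uses at most $Cn^2/L$ patients and $\operatorname{poly}(n/\alpha)$ calls to a statistic $T$, and returns a rule $\phi$ and a number $B$ with the following properties. Here $C$ depends only on $r$ and $\pi_*$.*

*(a) For every $T$ and $P$, with probability at least $1-\alpha$, the rule has specificity at least $r$ and sensitivity at least $B$.*

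*(b) Suppose $\pi\in[\pi_*,1-\pi_*]$. Suppose also that, for some nondecreasing $\psi$, the statistic $\psi(T)$ is an $\alpha$-certificate for $S_r$ and $P^n(\psi(T)\ge s)\ge1/2$. Then, with probability at least $0.95$, the conclusion of (a) holds and*

$$B\ge s-C\sqrt{L/n}.$$

The procedure knows neither $\psi$ nor $s$. It therefore competes with every valid monotone correction of a raw estimate.

For mutual information, applying Theorem 1 at increasing sample sizes transfers rates of convergence.

**Theorem 3.** *Let $0<\kappa<1/2$ and $A>0$. Suppose that, for each $n$, $T_n$ is a $1/4$-certificate for $I$ and*

$$P^n\big(T_n\ge I(P)-An^{-\kappa}\big)\ge1/2.$$

*Given $A$, $\kappa$ and calls to these statistics, one can use $N$ patients to find a model with $D(p)\le C_{A,\kappa}N^{-\kappa/(2-\kappa)}$, with probability at least $0.99$.*

**The Square Cannot Be Avoided.** In the next two theorems, fix $r\in(0,1)$ and $\varepsilon\in(0,1/2)$. The constant $c>0$ depends only on these, and we assume $\log4\le L=\log(1/\alpha)\le cn$.

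**Theorem 4.** *(a) There are a distribution-free $\alpha$-certificate $T$ for $S_r$ and a family of populations, each with $\pi=1/2$ and $P^n(T\ge1-\varepsilon)\ge1/2$, with the following property. Every learner that uses at most $cn^2/L$ patients has, on some member of the family,*

$$E[\text{sensitivity}+\text{specificity}-1]\le\varepsilon .$$

*(b) For $0<\kappa<\kappa'<1/2$, there is a family of populations that satisfy the assumptions of Theorem 3 with the same $A$ and $T_n$, on which no learner uniformly attains $D(p)=o(N^{-\kappa'/(2-\kappa')})$ with probability $0.99$.*

One might hope to check an untrusted bound more cheaply than by building a classifier. An *auditor* uses $N$ patients and finitely many calls to $T$. It returns a number $B$ such that $\Pr(B>S_r(P))\le\alpha$ for every $T$ and $P$. Theorem 2 provides an auditor, and no other does much better in the worst case.

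**Theorem 5.** *Let $X$ take values in $[0,1]$, let $n$ be sufficiently large, and let $N\le cn^2/(L\log n)$. For every auditor there are a distribution-free $\alpha$-certificate $T$ for $S_r$ and a population with $\pi\in[0.4,0.6]$ such that*

$$P^n(T\ge1-\varepsilon)\ge1/2\qquad\text{but}\qquad \Pr(B>1-r+\varepsilon)\le\alpha+\varepsilon.$$

Here the statistic correctly certifies nearly perfect sensitivity. The auditor can confirm little more than the chance level $1-r$.

**Applications.**

***Benchmarking MIGHT.*** Take the statistics in Theorem 1 to be the S@98 estimates for 44 variable sets. One twin reproduces the distribution of each. Now consider an estimate with median $s$ on real data, and let $X$ consist of its variables. For any $\delta>0$, one of two things happens. If $S_{0.98}(P_p)\ge s-\delta$, a rule based on $p$ attains sensitivity $s-\delta-O(n^{-1/2})$ on real patients. Otherwise the twin is an explicit benchmark on which the estimate exceeds the truth by more than $\delta$, with probability at least $1/2-\varepsilon$.

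***Recovering a classical exponent.*** Risk functions of smoothness $s$ in $d$ dimensions cannot be learned with squared error of smaller order than $N^{-2s/(2s+d)}$ (14). For $d>4s$, Theorem 3 and Pinsker's inequality therefore exclude certificates with $\kappa>4s/(4s+d)$ over this class. This is the familiar exponent for smooth integral functionals (15), obtained here from the learning rate alone.

***Learning by refuting.*** Suppose that, for a given distribution of $X$, a test on $n$ samples distinguishes random $\pm1$ labels from any labels having correlation at least $\delta$ with a class of classifiers, with error at most $1/3$. Then $O(n^2)$ samples suffice to learn a rule whose error is within $\delta+n^{-1/2}$ of the best in the class (*SI Appendix*, section E). This improves the cubic dependence in ref. 10.

## Discussion

Certifying predictive information and learning to use it are different tasks, but their sample sizes differ by at most a square. This gives an operational meaning to the population view of ROC curves. It also separates significance from effect size. At a fixed level, permutations calibrate any statistic against the hypothesis of no signal without additional patients. Confirming the size of the signal from a black box can require nearly quadratically many. Sample costs of black-box access have also been studied for privacy (16).

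The results have limits. The lower bounds describe worst cases, and particular assays may need far fewer patients. The constants and numbers of calls are large, and we report no experiments. A twin can expose overstatement, but it cannot reveal signal that every statistic under study misses. All patients must come from one population, so batch effects are not covered. Finally, the optimal order for building a test is settled, but a factor of $\log n$ remains between the bounds for auditing.

## Materials and Methods

Logarithms are natural, $h$ is binary entropy, and $u=1-r$. The constants $C$ and $c$ may change between lines. We use standard concentration inequalities. These include the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (17): an empirical distribution function based on $m$ observations has uniform error greater than $w$ with probability at most $2e^{-2mw^2}$.

Several ingredients have precedents. Models whose simulated outcomes fool given tests come from refs. 9 and 11, and alternating such updates with recalibration comes from ref. 18. Conditional expectations of a test were used to make it sequential in ref. 19. Averaging sequential predictors under log loss goes back to Barron (20). Theorem 5 adapts moment matching from support-size estimation (21, 22).

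## SI Appendix

### A. The two updates

**Lemma 1.** *Let $p$ be a model with finite loss, $g$ a statistic with values in $[1,G]$, and $m\ge1$. From $n$ new patients one can construct $p'$ with*

$$E\,D(p')\le D(p)-\frac{E_{P^n}\log g-\log E_{P_p^n}g}{n}+\frac{G^2}{m}.$$

*Given $p(x)$, evaluating $p'(x)$ takes $2nm$ calls to $g$.*

*Proof.* Let the patients be $Z_1,\dots,Z_n$. Put $\tilde Z_i=(X_i,\tilde Y_i)$, with independent labels $\tilde Y_i\sim\text{Bernoulli}(p(X_i))$. Store $m$ independent copies of these labels and of the random seed of $g$. Let $A_j(x,y)$ be the average over the copies of

$$g\big(Z_1,\dots,Z_{j-1},(x,y),\tilde Z_{j+1},\dots,\tilde Z_n\big).$$

Define

$$W_j(x)=p(x)A_j(x,1)+(1-p(x))A_j(x,0),\qquad q_j(x)=\frac{p(x)A_j(x,1)}{W_j(x)},$$

and set $p'=n^{-1}\sum_jq_j$. The random function $q_j$ is independent of $Z_j$, so

$$D(p)-E\,D(q_j)=E\log A_j(X_j,Y_j)-E\log W_j(X_j).$$

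Let $M_j=E[g(Z_1,\dots,Z_j,\tilde Z_{j+1},\dots,\tilde Z_n)\mid Z_1,\dots,Z_n]$. Given the patients, $A_j(X_j,Y_j)$ is at least 1, has mean $M_j$, and has variance at most $G^2/m$. Taylor's theorem gives $E\log A_j(X_j,Y_j)\ge E\log M_j-G^2/m$.

Given the patients, $W_j(X_j)$ has mean $M_{j-1}$. Jensen's inequality gives $E\log W_j(X_j)\le E\log M_{j-1}$. Summing over $j$,

$$\sum_j\big[D(p)-E\,D(q_j)\big]\ge E\log M_n-E\log M_0-nG^2/m.$$

By Jensen's inequality, $E\log M_n\ge E_{P^n}\log g$ and $E\log M_0\le\log E_{P_p^n}g$. Convexity of $D$ completes the proof. ∎

The next calculation is used twice. Suppose numbers $\Delta_a$ have estimates $\hat\Delta_a$ with uniform error $\zeta$, and let $\hat a$ maximize $|\hat\Delta_a|$. Since $\sup_a|\Delta_a|\le|\Delta_{\hat a}|+2\zeta$,

$$4\hat\Delta_{\hat a}\Delta_{\hat a}-2\hat\Delta_{\hat a}^2=2\Delta_{\hat a}^2-2(\hat\Delta_{\hat a}-\Delta_{\hat a})^2\ge\sup_a\Delta_a^2-10\zeta^2.\tag{1}$$

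**Lemma 2.** *From $m$ new patients one can construct $p'$ with $E\,D(p')\le D(p)-\operatorname{cal}(p)^2+640/m$.*

*Proof.* For intervals $A$, let $\Delta_A=E[(Y-p)\mathbf 1\{p\in A\}]$, and let $\hat\Delta_A$ be its empirical version. After sorting patients by $p(X)$, each interval sum is a difference of two partial sums. Symmetrization and Doob's $L^2$ inequality therefore give $E\zeta^2\le64/m$.

Set $\operatorname{logit}p'=\operatorname{logit}p+4\hat\Delta_{\hat A}\mathbf 1\{p\in\hat A\}$. As a function of the logit, log loss has derivative $p-Y$ and second derivative at most $1/4$. The loss thus falls by at least the left side of Eq. 1. ∎

**Lemma 3.** *(a) If $\pi\in[\pi_*,1-\pi_*]$, some monotone rule has, under $P$, specificity at least $r$ and sensitivity at least $S_r(P_p)-4\operatorname{cal}(p)/(\pi_*u)$.*

*(b) Let $n\ge2$, and let $\bar p$ be $p$ truncated to $[1/n,1-1/n]$. If $\operatorname{cal}(p)\le1/(2\sqrt n)$, then*

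$$D(\bar p)\le I(P)-I(P_p)+C(\log n)/\sqrt n.$$

*Proof.* (a) A monotone rule $\phi$ is a mixture of indicators of intervals of $p$, so $|E[(Y-p)\phi]|\le\operatorname{cal}(p)$. The prevalences under $P$ and $P_p$ also differ by at most $\operatorname{cal}(p)$. Hence the sensitivity and specificity of $\phi$ each differ between the two populations by at most $w=2\operatorname{cal}(p)/\pi_*$.

By the Neyman–Pearson lemma, a monotone rule attains $S_r(P_p)$. Multiply it by $u/(u+w)$. Under $P$, its false positive rate is then at most $u$, and its sensitivity is at least $S_r(P_p)-w-w/u$.

(b) The log loss of $\bar p$ under $P$ equals its log loss under $P_p$ minus $E[(Y-p)\operatorname{logit}\bar p]$. The loss under $P_p$ is at most $E\,h(p)+2/n$. Writing

$$\operatorname{logit}\bar p=\int_0^{\log n}\big(\mathbf 1\{\operatorname{logit}\bar p>t\}-\mathbf 1\{\operatorname{logit}\bar p<-t\}\big)\,dt$$

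bounds the other term in absolute value by $2\operatorname{cal}(p)\log n$. Finally,

$$E\,h(p)-H(Y\mid X)=I(P)-I(P_p)+h(Ep)-h(\pi),$$

and $|h(Ep)-h(\pi)|\le h(\operatorname{cal}(p))$. ∎

### B. Proofs of the upper bounds

We use one stopping argument throughout. Suppose every round that starts from a model that is not *good* lowers $D$ by at least $\gamma$ in conditional expectation. Let $\sigma$ be the index of the first good model. Then $D(p_{t\wedge\sigma})+\gamma(t\wedge\sigma)$ is a supermartingale. Since $D\ge0$,

$$E\sigma\le D(p_0)/\gamma.\tag{2}$$

The algorithm need not recognize $\sigma$, because it keeps every model.

**Proof of Theorem 1.** Let $b=\lceil C_1\varepsilon^{-2}\log(2K)\rceil$ and $m=bn$. In each round, with probability $1/2$, apply Lemma 2.

Otherwise, draw $b$ real batches of size $n$, and $b$ further batches with labels resampled from $p$. Use them to estimate

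$$\Delta_{i,t}=P^n(T_i\ge t)-P_p^n(T_i\ge t).$$

DKW and a union bound give $E\zeta^2\le C\log(2K)/b$. Choose $(i,t)$ maximizing $|\hat\Delta_{i,t}|$, and take $g$ proportional to $\exp(4\hat\Delta_{i,t}\mathbf 1\{T_i\ge t\})$, scaled to lie in $[1,e^4]$. Hoeffding's lemma and Eq. 1 give

$$E_{P^n}\log g-\log E_{P_p^n}g\ge4\hat\Delta_{i,t}\Delta_{i,t}-2\hat\Delta_{i,t}^2\ge\operatorname{gap}(p)^2-10\zeta^2.$$

Apply Lemma 1 to $g$ with a new batch.

Averaged over the coin, a round lowers $D$ in expectation by at least

$$\frac12\operatorname{cal}(p)^2+\frac{\operatorname{gap}(p)^2}{2n}-\frac{C\log(2K)}{bn}.$$

Call $p$ good if $\operatorname{cal}(p)\le\varepsilon/(2\sqrt n)$ and $\operatorname{gap}(p)\le\varepsilon/2$. For large $C_1$, Eq. 2 applies with $\gamma=\varepsilon^2/(16n)$. A run of $\lceil32nD_0/\varepsilon^2\rceil$ rounds thus contains a good model with probability at least $1/2$. Make $\lceil\log_2(2/\beta)\rceil$ independent runs, and let $R$ be the total number of models.

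Now draw $Cn\varepsilon^{-2}\log(2RK/\beta)$ new patients. Use them to estimate every model's calibration error within $\varepsilon/(4\sqrt n)$ and its gap within $\varepsilon/4$. All estimates are this accurate with probability at least $1-\beta/2$. For gaps this follows from DKW. For calibration it follows from the bound on $E\zeta^2$ in Lemma 2 and the bounded differences inequality.

Return a model whose estimates are at most $3\varepsilon/(4\sqrt n)$ and $3\varepsilon/4$, respectively. With probability at least $1-\beta$, one exists and satisfies both claimed bounds. Lemma 3(a) gives the sensitivity bound.

Each round uses at most $3bn$ patients, which gives the stated total. A model is evaluated by applying its stored updates in order, at a cost of at most $2nm$ calls each. ∎

**Proof of Theorem 2.** *Choosing a cutoff.* Evaluate $T$ on a large constant number of batches. Let $\hat t$ be the largest observed value that at least 45% of the observations reach. By DKW, with probability at least $0.99$, every upper ray has empirical probability within $0.05$ of its true probability. Then $P^n(T\ge\hat t)\ge0.4$ and, under the assumptions of (b), $\psi(\hat t)\ge s$.

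*Generating models.* Set $G=2(1-\alpha)/(3\alpha)\in[2,1/\alpha]$ and $g=G^{\mathbf 1\{T\ge\hat t\}}$. For every $p$, the quantity $E_{P^n}\log g-\log E_{P_p^n}g$ is at least $-L$. If $P_p^n(T\ge\hat t)\le\alpha$, it is at least

$$0.4\log G-\log(1+\alpha(G-1))=0.4\log\frac{0.4}{\alpha}+0.6\log\frac{0.6}{1-\alpha}\ge c_0L,$$

for a universal $c_0\in(0,1)$.

Start from $p_0\equiv1/2$, and choose between Lemmas 1 and 2 by a fair coin. Use $m=\lceil Cn/\alpha^2\rceil$ in Lemma 1 and $m=\lceil Cn\rceil$ in Lemma 2. Call $p$ good if $\operatorname{cal}(p)^2\le2L/n$ and $P_p^n(T\ge\hat t)>\alpha$. If either condition fails, the expected gain is at least $c_0L/(4n)$. By Eq. 2, $R=\lceil Cn/L\rceil$ rounds contain a good model with probability at least $0.99$. They use $O(n^2/L)$ patients.

Under (b), a good model has $P_p^n(\psi(T)\ge s)>\alpha$. The certificate property forces $S_r(P_p)\ge s$. By Lemma 3(a), one of its monotone rules, $\phi^*$, has specificity at least $r$ and sensitivity at least $s-C\sqrt{L/n}$.

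*Validating.* Draw $\lceil Cn^2/L\rceil$ new patients. Let $m_*$ be the smaller class count, and put

$$w=\sqrt{\log(400(R+1)/\alpha)/(2m_*)}.$$

If $m_*=0$ or $2w>u$, return $\phi=0$ and $B=0$. Otherwise consider all monotone rules of all $R+1$ models with empirical false positive rate at most $u-w$. Return one with the largest empirical sensitivity, and let $B$ be that sensitivity minus $w$.

Apply DKW given the class counts. With probability at least $1-\alpha/100$, both empirical rates of every monotone rule of every model are accurate within $w$. This proves (a).

Under (b), $w\le C\sqrt{L/n}$ with probability at least $0.99$, because $\log(R+1)+L=O(n)$. If $2w>u$, the claimed bound is trivial for large $C$. Otherwise $(1-2w/u)\phi^*$ is among the rules considered, so $B\ge s-C\sqrt{L/n}-2w/u-2w$. The failure probabilities sum to less than $0.05$. ∎

**Proof of Theorem 3.** For $j=1,\dots,J$, apply Theorem 1 to $T_n$ with $n=2^j$, $\varepsilon=1/8$ and $\beta=0.01\cdot2^{j-J-1}$. On success,

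$$P_p^n\big(T_n\ge I(P)-An^{-\kappa}\big)\ge3/8>1/4,$$

so $I(P_p)\ge I(P)-An^{-\kappa}$. Lemma 3(b) gives $D(\bar p)\le A'n^{-\kappa}$, where $A'$ depends only on $A$ and $\kappa$.

Start the next stage from $\bar p$, with this bound as $D_0$. At the first stage, or whenever the bound exceeds 1, start from the constant $1/2$. All stages succeed with probability at least $0.99$. The number of patients is at most

$$C\sum_{j\le J}2^{j(2-\kappa)}(J-j+1)\le C'2^{J(2-\kappa)}.$$

Take the largest $J$ for which the right side is at most $N$. If there is none, return $1/2$. ∎

### C. A certificate based on conflicts

A *conflict* is a value of $X$ observed with both labels. Let $Q$ be a population and $\Omega$ a set of at most $k$ values, where $k\ge n$. Put $v_x=\min_yQ(X=x,Y=y)$. If $\sum_{x\in\Omega}v_x\ge v$, then

$$Q^n(\text{no conflict})\le2\exp\{-n^2v^2/(16k)\}.\tag{3}$$

To see this, take a sample of size $\text{Poisson}(n/2)$. It has no conflict with probability at most $\exp\{-\sum_xf(nv_x/2)\}$, where

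$$f(\lambda)=-\log\big(1-(1-e^{-\lambda})^2\big)=\lambda-\log(2-e^{-\lambda}).$$

This function is convex and increasing, with $f(0)=0$ and $f(\lambda)\ge\lambda^2/4$ on $[0,1]$. The sum is therefore at least $kf(nv/(2k))\ge n^2v^2/(16k)$. The Poisson size is at most $n$ with probability at least $1/2$, which gives Eq. 3.

Define $T_\Omega=1-\varepsilon$ if all observed values lie in $\Omega$, there is no conflict, and each label occurs at least $n/4$ times. Otherwise let $T_\Omega=0$.

**Lemma 4.** *Let $v=\min(\varepsilon,u)/16$, $\log4\le L\le v^2n/64$, and $k=2\lfloor v^2n^2/(64L)\rfloor$. If $|\Omega|\le k$, then $T_\Omega$ is a distribution-free $\alpha$-certificate for $S_r$.*

*Proof.* Note that $k\ge n$. Suppose $S_r(Q)<1-\varepsilon$. We must show $Q^n(T_\Omega>0)\le\alpha$. If one class has probability below $1/8$, Hoeffding's inequality gives the bound $e^{-n/32}\le\alpha$.

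Otherwise the Bayes error exceeds $2v$. If it did not, the Bayes rule would have both error rates at most $16v$, contradicting $S_r(Q)<1-\varepsilon$. Hence either $Q(X\notin\Omega)\ge v$ or $\sum_{x\in\Omega}v_x\ge v$. The first case gives the bound $e^{-nv}\le\alpha$. In the second, Eq. 3 gives $2e^{-2L}\le\alpha$. ∎

### D. Proofs of the lower bounds

**Proof of Theorem 4.** (a) Take $|\Omega|=k$ as in Lemma 4. Let $X$ be uniform on $\Omega$, and let a uniformly chosen half of $\Omega$ be the cases. Then $T_\Omega=1-\varepsilon$ with probability at least $1-2e^{-n/8}\ge1/2$. If $y_x$ is the label of $x$, every rule satisfies

$$\text{sensitivity}+\text{specificity}-1=\frac2k\sum_x\phi(x)(2y_x-1).$$

Given $N$ patients, the observed values contribute at most $2N/k$. The signs $2y_x-1$ of the unobserved values are exchangeable, and their sum is at most $N$ in absolute value. They contribute at most $2N/k$ in conditional expectation. The total is at most $\varepsilon$ when $N\le\varepsilon k/4$.

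(b) Let $\gamma=\kappa'/(2-2\kappa')$. Consider populations on $\{0,1,2,\dots\}$ in which $Y$ is a function of $X$ and $P(X\ge j)\le j^{-\gamma}$ for all $j\ge1$.

Put $k=\lceil n^{2-2\kappa'}\rceil$. Let $V=1/2$ if there is a conflict, and otherwise let

$$V=\min\big\{1/2,\ 8\sqrt k/n+\hat P(X\ge k)+2/\sqrt n\big\}.$$

By Eq. 3 and Hoeffding's inequality, $V$ bounds the Bayes error of any population with probability at least $0.9$. On that event, $H(Y\mid X)\le h(V)$ by concavity. Therefore

$$T_n=\min\{h(a):a\in[0,1],\ |a-\bar Y|\le2/\sqrt n\}-h(V)$$

is a distribution-free $1/4$-certificate for $I$. On the family, with probability at least $1/2$, its shortfall is $O(n^{-\kappa'}\log n)=O(n^{-\kappa})$.

Now let $j=\lceil(4N)^{1/(1+\gamma)}\rceil$. Spread mass $j^{-\gamma}$ uniformly over $\{1,\dots,j\}$, put the rest at 0, and assign labels to values by fair coins. With probability tending to 1, at least half of these $j$ values are unobserved. Given the sample and the fitted model, each unobserved value independently incurs loss at least $\log2$ with probability at least $1/2$. Hence, with probability tending to 1, $D(p)\ge cj^{-\gamma}$, which has order $N^{-\kappa'/(2-\kappa')}$. ∎

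**Proof of Theorem 5.** We construct two random populations that an auditor cannot distinguish. Take $k$ from Lemma 4, so that $n\le k\le n^2$. Set

$$J=\lceil\log k\rceil,\qquad \lambda_1=\frac{J}{8e},\qquad \lambda_0=\frac{\varepsilon\lambda_1}{64J^2},\qquad \Lambda=\frac{\lambda_0k}{2}.$$

Then $\Lambda\ge c'n^2/(L\log n)$ for some $c'>0$, so we may assume $N\le\Lambda/2$.

*Matching moments.* Let $x_0,\dots,x_J$ be the extreme points of the degree-$J$ Chebyshev polynomial on $[\lambda_0,\lambda_1]$. Lagrange interpolation gives weights of alternating sign such that $f(0)=\sum_jw_jf(x_j)$ for all polynomials $f$ of degree at most $J$. Applying this to the constant 1 gives $\sum_jw_j=1$. Applying it to the Chebyshev polynomial gives

$$W:=\sum_j|w_j|=\cosh\big(2J\operatorname{artanh}\sqrt{\lambda_0/\lambda_1}\big)\le\cosh(\sqrt\varepsilon/2)\le1+\varepsilon/4.$$

Let $w^+$ and $w^-$ be the positive and negative parts of $\sum_jw_j\delta_{x_j}$. The probability measures

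$$\mu=\frac{2w^+}{W+1},\qquad \mu'=\frac{2(\delta_0+w^-)}{W+1}$$

have equal moments through order $J$, and $\mu'(\{0\})\ge1-\varepsilon/8$.

*Two populations.* For $\nu\in\{\mu,\mu'\}$, draw weights $\lambda>0$ from a Poisson process with intensity $\Lambda\,\nu(d\lambda)/\lambda$. Give each weight an independent uniform location in $[0,1]$ and a fixed label chosen by a fair coin.

If $\nu=\mu'$, also spread total weight $\Lambda\mu'(\{0\})$ equally over $k^3$ further uniform locations. At these *noise locations*, each patient's label is a new fair coin. Normalize the weights to obtain a population. Let $\Omega$ be the set of all locations, and give the auditor $T_\Omega$.

The total weight has mean $\Lambda$ and variance at most $\Lambda\lambda_1=o(\Lambda^2)$. The same variance bound holds for the weight of each label and for the weight outside the noise locations. So in both constructions the prevalence tends in probability to $1/2$.

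Under $\mu$, $|\Omega|$ is Poisson with mean at most $\Lambda/\lambda_0=k/2$. With probability $1-o(1)$, Lemma 4 therefore applies and $P^n(T_\Omega=1-\varepsilon)\ge1/2$.

Under $\mu'$, with probability $1-o(1)$, the noise locations carry mass at least $1-\varepsilon/2$. The case and control distributions are then within $\varepsilon$ in total variation, so $S_r\le u+\varepsilon$. Validity of the auditor gives $\Pr(B>u+\varepsilon)\le\alpha+o(1)$ under $\mu'$.

*Indistinguishability.* At each location draw a Poisson number of patients, with mean equal to its weight, and put all patients in random order. With probability $1-o(1)$ there are at least $N$ patients, and no noise location is repeated. Given the population and a total count of at least $N$, the first $N$ patients are an independent sample.

Up to $o(1)$ in total variation, the numbers of locations seen exactly $j\ge1$ times are independent Poisson variables with means

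$$m_j(\nu)=\Lambda\int e^{-\lambda}\lambda^{j-1}/j!\ \nu(d\lambda).$$

The noise locations supply the contribution of $\lambda=0$ to $j=1$. Given these numbers, the sample has the same law in both constructions: locations are uniform, and each carries one fair label. Expanding $e^{-\lambda}$ and canceling the matched moments gives

$$\sum_j|m_j(\mu)-m_j(\mu')|\le\Lambda\sum_{i>J}\frac{(2\lambda_1)^i}{i!}\le\Lambda\,4^{-J}=o(1).$$

The two samples are thus within $o(1)$ in total variation.

Calls add no information. Given the sample, the unobserved points of $\Omega$ are independent and uniform, so finitely many calls almost surely miss them. Every answer can be reproduced by replacing $\Omega$ with the set of sampled locations.

It follows that $\Pr(B>u+\varepsilon)\le\alpha+o(1)$ under $\mu$ as well. For large $n$, some realization of that construction has all the stated properties. ∎

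### E. Learning by refuting

The proof of Theorem 1 is unchanged if the statistic depends on the model being examined. Let $T$ apply the given test after replacing each $Y$ by a random sign with mean $Y-p(X)$. Under $P_p$ these signs are fair and independent of $X$.

Take $\varepsilon=1/4$ in Theorem 1. On real data, the test then reports structure with probability at most $1/3+1/4<2/3$. Hence $E[f(X)(Y-p)]<\delta$ for every $\pm1$-valued classifier $f$ in the class.

The error of $f$ is $1/2-E[f(X)(Y-1/2)]$, which is therefore at least $1/2-E|p-1/2|-\delta$. Thresholding $p$ at $1/2$ has error at most $1/2-E|p-1/2|+2\operatorname{cal}(p)$. The difference is at most $\delta+n^{-1/2}$. ∎
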